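# The Memory Depth of Habituation Based Neural Networks at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stiles and Ghosh showed that habituation units form a complete memory, so that networks built on them can imitate any time delay neural network. We ask how much of this survives, for worst case inputs in $[0,1]$, when the units are read to absolute precision $e^{-L}$. An explicit pair of inputs shows that no number of habituation units, with any parameters and any readout, recalls more than $(2/\pi^2+o(1))L\log L$ past inputs. Order $L$ is attainable.

We then determine how far the mechanism can be improved. We allow all first order units that see the last $\lceil L\rceil$ inputs and whose coefficients are holomorphic and stable on the unit polydisc. The arguments of their poles are confined to a band: a symmetric finite union of arcs, with zero in its interior and no boundary point of prime power order. If the band contains the argument of a primitive $q$th root of unity for every prime power $q$, the memory depth is $e^{(1+o(1))L}$. Otherwise it is $\Theta(L\log L)$. The upper bound of order $L\log L$ also holds for holomorphic recurrent networks of any size that satisfy a stability condition and have no resonance at $-1$.

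**Keywords:** habituation, complete memory, memory depth, finite precision, recurrent networks

## 1 INTRODUCTION

A system that classifies speech or sonar must base its decisions on inputs that are no longer present. The time delay neural network (TDNN) keeps a copy of each recent input. Many other designs keep only slowly changing summaries of the past, and leave it to a feedforward network to extract what is needed. The gamma network [2], networks with dynamic synapses [7], and recent state space models [4] are all of this second kind.

Stiles and Ghosh [14] took their summaries from the biological process of *habituation*. A habituation unit responds to an input $x(t)\in[0,1]$ according to

$$w(t)=\bigl(1-\alpha\tau-\tau x(t)\bigr)w(t-1)+\alpha\tau,\qquad w(0)=1, \tag{1}$$

where $\alpha,\tau>0$ and $\alpha\tau+\tau<1$. They proved that these units form a *complete memory*. The essential property is that any two different input histories are separated by some unit. It follows that a habituated network can approximate any TDNN over any finite period (see also [15]). The theorem does not say by how much two histories are separated, and a physical readout can use a difference only if it exceeds the noise.

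This question has been studied for linear memories. Gupta, Mehta and Berant [5] and Ran-Milo et al. [10] showed that real diagonal linear recurrences with a linear readout can implement a long delay only at exponential cost. Orvieto et al. [9] related the size of a nonlinear readout to the conditioning of a Vandermonde matrix. These arguments use the linearity of the memory, whereas in Equation 1 the input multiplies the state. An extension to such input dependent recurrences is proposed in [10].

For input dependent recurrences, Sarrof et al. [13] and Grazzi et al. [3] showed that, in finite precision, parity and modular counting on unbounded sequences require negative or complex eigenvalues. Those tasks need a memory that never fades. A delay does not, and is within the reach of any complete memory. What remains to be found is its cost.

In this paper we determine that cost for habituation up to a logarithmic factor. We also determine it for a broad class of alternative mechanisms, whose study was suggested in [14]. In Section 2 we define these mechanisms and state the results. The answer depends on which roots of unity are available as directions for the poles. In Section 3 we give numerical values and examples, and in Section 4 we draw conclusions. Proofs are in the Appendix.

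## 2 MEMORY MECHANISMS AT FINITE PRECISION

### 2.1 General Structure

Let $X$ be the set of sequences $x:\mathbb Z\to[0,1]$ that vanish for $t\le0$. It is convenient to work with the centered input $u=2x-1$. A *unit with window $k$* is a recursion

$$w(t)=\lambda(v(t))\,w(t-1)+\beta(v(t)),\qquad v(t)=\bigl(u(t),\dots,u(t-k+1)\bigr), \tag{2}$$

for $t\ge1$, with a fixed initial state $|w(0)|\le1$. The functions $\lambda$ and $\beta$ must be continuous on the closed unit polydisc of $\mathbb C^k$ and holomorphic inside it. They must also satisfy there the stability bound

$$|\lambda|+|\beta|\le1. \tag{3}$$

Thus $|w(t)|\le1$, even for complex inputs in the unit disc. We write $bx(t)$ for the state of the unit $b$ under the input $x$. The number $\lambda_0=\lambda(0)$ is the *pole* of the unit. The unit is *linear* if $\lambda$ is constant and $\beta$ is affine.

Habituation is the case $k=1$, $\lambda(u)=1-\alpha\tau-\tau/2-\tau u/2$ and $\beta=\alpha\tau$. Equation 3 holds for all admissible $\alpha$ and $\tau$, and the pole is positive. We denote the set of all habituation units by $B_{\rm hab}$.

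Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\Omega\subseteq\mathbb T$, let $B_k(\Omega)$ be the set of all units with window $k$ whose pole is $re^{i\omega}$ for some $r\in[0,1]$ and $\omega\in\Omega$. In particular $B_{\rm hab}\subset B_1(\{0\})$.

Fix a tolerance $\delta\in(0,1)$. The *memory depth* $D(B,L)$ of a set of units $B$ is the supremum of the integers $n\geq0$ with the following property. For all $x,y\in X$ and $t\ge1$,

$$\sup_{b\in B}|bx(t)-by(t)|\le e^{-L}\quad\Longrightarrow\quad|x(t-j)-y(t-j)|\le\delta\ \text{ for }0\le j<n. \tag{4}$$

Suppose every state is read with an error of at most $e^{-L}/2$. Then the last $D$ inputs can be recovered to within $\delta$, and no readout can always recover the input before them to within $\delta/2$. The definition places no limit on the number of units or on the complexity of the readout. Logarithms are natural, and constants may depend on $\delta$.

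### 2.2 Mathematical Properties

We begin with two inputs that a whole class of units nearly fails to separate. A point of $\mathbb T$ has *order $q$* if it is $2\pi l/q$ with $l$ coprime to $q$.

**Theorem 1** *Let $q\ge2$ be a prime power. Let $\Omega\subseteq\mathbb T$ contain $0$ and lie at distance at least $\eta>0$ from every point of order $q$. Let $H\ge1$, $\kappa>0$ and the positive integer $n$ satisfy*

$$\kappa\cosh\frac{\pi(n+1/2)}{2H}\ge\eta H. \tag{5}$$

*For each $k\geq1$ there exist $x,y\in X$ with $x(n+k)-y(n+k)=e^{-\kappa}$ such that, for all $b\in B_k(\Omega)$ and all $t\ge2(n+k)$,*

$$|bx(t)-by(t)|\le66(q-1)He^{-\eta H}. \tag{6}$$

*Consequently $D(B_k(\Omega),L)\le k+\bigl(\tfrac{2}{\pi\eta}+o(1)\bigr)L\log L$ as $L\to\infty$, uniformly in $k$.*

Taking $q=2$ and $\eta=\pi$ limits what can be gained from the theorem of Stiles and Ghosh.

**Theorem 2** *There is a constant $c>0$ such that, as $L\to\infty$,*

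$$cL\le D(B_{\rm hab},L)\le\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)L\log L. \tag{7}$$

*Moreover, suppose that a function of the states of any number of habituation units at time $2n$ equals $x(n)$ to within $1/4$ for every $x\in X$. Then its Lipschitz constant with respect to the maximum norm is at least $\exp\bigl((\pi^2/2-o(1))\,n/\log n\bigr)$.*

For example, consider a habituated perceptron with a 1-Lipschitz activation, hidden weights $c_{ji}$ and output weights $a_j$. It can imitate a delay of $n$ steps only if $\sum_{j,i}|a_jc_{ji}|$ is this large.

Next we ask what can be gained from complex poles and other nonlinearities. A *band* is a finite union of closed arcs of $\mathbb T$ that is symmetric about $0$, contains $0$ in its interior, and has no boundary point of prime power order. We call a band *adequate* if it contains a point of order $q$ for every prime power $q$, and *deficient* otherwise.

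**Theorem 3** *Let $\Omega$ be a band and let $k=\lceil L\rceil$. The following hold as $L\to\infty$, with constants depending on $\Omega$.*

*(i) If $\Omega$ is deficient, then $D(B_k(\Omega),L)=\Theta(L\log L)$.*

*(ii) If $\Omega$ is adequate, then $D(B_k(\Omega),L)=e^{(1+o(1))L}$.*

*(iii) If $\Omega\ne\mathbb T$, then the set of linear units in $B_k(\Omega)$ has depth $\Theta(L)$.*

Part (iii) is a statement of the known linear type, and is included for comparison. A linear memory is shallow as soon as any arc is missing. Nonlinearity makes up for the missing arcs unless they contain all the points of some prime power order. In that case it gains exactly a factor of order $\log L$, so the logarithm in Theorem 1 cannot be removed. Some gain persists even when, as in habituation, no pole is negative or complex.

**Theorem 4** *With $k=\lceil L\rceil$, we have $D(B_k(\{0\}),L)/L\to\infty$ as $L\to\infty$.*

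The units considered so far run independently of one another. Our last result shows that the obstruction also applies to coupled units.

**Theorem 5** *Let $S$ be the closed unit ball of a norm on $\mathbb C^m$. Let $F$ be holomorphic near $S\times\{|u|\le1\}$ and map this set into $S$, and put $F_0=F(\cdot,0)$. Consider the network $w(t)=F(w(t-1),u(t))$ with $w(0)\in S$. Suppose that its state converges when $u(t)=0$ for all $t\geq1$, and that for some $K\ge1$*

$$\|w-w'\|\le K\,\|w+F_0(w)-w'-F_0(w')\|\qquad\text{for all }w,w'\in S. \tag{8}$$

*Define depth as in Equation 4, with states compared in the given norm. For $L\ge2$ the depth is at most $CKL\log(KL)$, where $C$ depends only on $\delta$.*

For a linear network, Equation 8 bounds the resolvent of the transition matrix at $-1$. The conclusion does not involve the number $m$ of neurons.

The inputs behind Theorems 1 and 5 are two phases of a periodic carrier under a common envelope. A nonlinear unit responds to all powers of the envelope, so we choose one that stays bounded in a wide complex strip. An envelope bounded in a strip of width $L$ needs about $L\log L$ steps to fall to $e^{-L}$. Theorem 3(i) shows that, for a deficient band, no other pair of inputs does better.

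Several ingredients are borrowed. Rivkin, Valiant and Valiant [12] used alternating sequences under a binomial envelope to prove an $e^{\Omega(\sqrt n)}$ sample bound for recovering a string of probabilities from a deletion channel. Theirs is the closest earlier construction we know. The iteration in the proof of Theorem 5 follows Neishtadt's averaging method [8]. Raising a narrow band signal to a power, which leaves its phase ambiguous by a root of unity, is familiar from carrier recovery [16]. The filters of Section 5.3 are standard cutoff functions [6]. That a spectral gap can force periodicity is classical for sequences taking finitely many values; see [1].

## 3 NUMERICAL VALUES AND EXAMPLES

### 3.1 Habituation at Moderate Lags

Theorem 1 already matters for short signals. Table 1 evaluates Equation 6 for habituation, with $q=2$, $\eta=\pi$, $k=1$ and $\kappa=1/2$. In each row there are two inputs that differ by more than $0.6$ at the stated lag, and the last column bounds their effect on every habituation unit. The entries come from the theorem and not from simulation. For comparison, the sonograms classified in [14] are typically 30 to 45 samples long.

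Table 1: Separation by Habituation Units

| Lag $n+1$ | $H$ | Difference of states is at most |
|---|---|---|
| 21 | 7 | $1.4\times10^{-7}$ |
| 32 | 10 | $1.5\times10^{-11}$ |
| 39 | 12 | $3.4\times10^{-14}$ |
| 47 | 14 | $7.4\times10^{-17}$ |

These values do not conflict with the experiments of [14]. The classes there differ in broad features, and not in the phase of a rapid oscillation.

### 3.2 Effect of Varying the Band

In these examples all arcs have endpoints at irrational multiples of $\pi$.

The length of a band does not decide its depth. The circle with an arbitrarily short arc about $\pi$ removed is deficient. On the other hand, take $[-\theta,\theta]$ together with short arcs about $\pm2\pi/q$ for the prime powers $q\le2\pi/\theta$. This band is adequate, and its total length can be arbitrarily small.

Similarly, removing short arcs about $\pm2\pi/3$ from the circle reduces the depth to $\Theta(L\log L)$. Removing short arcs about $\pm2\pi/5$ instead leaves it exponential, since $4\pi/5$ is still available.

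Negative poles, which suffice for parity [3], do not give exponential depth. Theorem 1 applies to $\Omega=\{0,\pi\}$ with $q=4$ and $\eta=\pi/2$.

### 3.3 Hybrid and Gamma Networks

Stiles and Ghosh also fed habituated values into a TDNN. Since Equation 6 holds at all later times, a TDNN with window $k'$ adds at most $k'-1$ to the upper bound in Equation 7.

Now let $F(w,u)=(1-\mu)w+\mu G(w,u)$ with $0<\mu<1$, where $G$ is holomorphic with values in $S$ and $G(\cdot,0)$ is 1-Lipschitz. Equation 8 then holds with $K=\max\{1,1/(2-2\mu)\}$. Theorem 5 therefore covers every such leaky network that settles when $u=0$. The gamma memory [2] is the case in which $G$ is a shift. As $\mu\to1$ it becomes a delay line, and the bound diverges, as it must.

## 4 CONCLUSIONS

A habituated network can replace a TDNN with window $n$ only if its units are read to $\Omega(n/\log n)$ digits, however many units are used. Within the class defined by Equations 2 and 3, with windows of length $\lceil L\rceil$, a band of poles removes this limitation exactly when it contains a point of every prime power order. For all other bands, $L\log L$ is the true order of the depth.

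For the particular units of Equation 1 we have not closed the gap between $L$ and $L\log L$. The proofs of Theorems 3 and 4 use polynomials of an input window, which habituation does not supply. We also have not tried to minimize the number of units in these two theorems. Finally, the results concern worst case analog inputs and holomorphic mechanisms. Finite alphabets and nonsmooth gates may behave differently.

## 5 APPENDIX

We use two standard facts. If $f$ is holomorphic and bounded by $1$ on the unit disc, then $|f(z)-f(0)|\le2|z|$ by the Schwarz lemma, and the same holds for vector valued $f$. The second fact is the two constants theorem [11]. Suppose $f$ is holomorphic with $|f|\le M$ on a domain, and $|f|\le M\sigma$ on a part of the boundary, where $\sigma\le1$. If that part has harmonic measure at least $c$ at $z$, then $|f(z)|\le M\sigma^c$.

### 5.1 Proof of Theorem 1

We first prove the following lemma.

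**Lemma 1** *Let $f$ be holomorphic and bounded by $1$ in the strip $|\operatorname{Im}\zeta|<H$, where $H\ge1$. Let $\mu=re^{i\phi}$ with $0<r\le1$ and $\eta\le\phi\le2\pi-\eta$. Suppose that*

$$\bigl|f(-\tfrac12+i\xi)-\mu f(\tfrac12+i\xi)\bigr|\le4e^{-\eta(H-|\xi|)}\qquad\text{for }-H<\xi<H.$$

*Then $r^{1/2}|f(0)|\le11He^{-\eta H}$.*

**Proof of Lemma.** Let $\Gamma(\zeta)=e^{\zeta(\log r+i\phi)}/(e^{2\pi i\zeta}-1)$. By the residue theorem, $f(0)$ is the integral of $f\Gamma$ around the rectangle $|\operatorname{Re}\zeta|\le1/2$, $|\operatorname{Im}\zeta|\le H'$, for any $0<H'<H$. We have $\Gamma(\zeta+1)=\mu\Gamma(\zeta)$ and

$$\bigl|\Gamma(-\tfrac12+i\xi)\bigr|=\frac{r^{-1/2}e^{-\phi\xi}}{1+e^{-2\pi\xi}}\le r^{-1/2}e^{-\eta|\xi|}.$$

So the two vertical sides together contribute at most $8Hr^{-1/2}e^{-\eta H}$. On each horizontal side, $|\Gamma|\le r^{-1/2}e^{-\eta H'}/(1-e^{-2\pi H'})$. Letting $H'\to H$ gives $r^{1/2}|f(0)|\le(8H+3)e^{-\eta H}$. This proves the lemma.

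*The inputs.* Let $p$ be the prime dividing $q$. Relabel time so that the original time $n+k$ becomes time $0$. Put $\chi(t)=1$ if $q$ divides $t$, and $\chi(t)=-1$ otherwise. Define

$$g(\zeta)=\exp\Bigl(-\kappa\cosh\frac{\pi\zeta}{2H}\Bigr),\qquad\text{so that}\qquad|g(s+i\xi)|=\exp\Bigl(-\kappa\cosh\frac{\pi s}{2H}\cos\frac{\pi\xi}{2H}\Bigr). \tag{9}$$

In particular $|g|<1$ in the strip $|\operatorname{Im}\zeta|<H$. For $\zeta$ in the strip and $j\in\mathbb Z/q\mathbb Z$, let

$$u_{j,\zeta}(t)=\chi(t+j)\,g(t-\zeta)\ \text{ if }|t|\le n,\qquad u_{j,\zeta}(t)=0\ \text{ otherwise}.$$

At all originally positive times, let $x$ and $y$ have the centered values $u_{0,0}$ and $u_{q/p,0}$. Then $x-y=e^{-\kappa}$ at time $0$.

Fix a unit in $B_k(\Omega)$, and write $\beta_0=\beta(0)$. At time $-n-1$ it has the same state $w_s$ under both inputs. All its later windows involve only originally positive times. Let $T=n+k$, which is the original time $2(n+k)$. From time $T$ on, both windows are zero, so it suffices to prove Equation 6 at time $T$. If $\lambda_0=0$, both states then equal $\beta_0$. We may therefore assume $\lambda_0\ne0$.

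*A shift relation.* By Equation 3 there is a $w_*$ with $|w_*|\le1$ and $w_*=\lambda_0w_*+\beta_0$. Start the unit in the state $w_*$ at time $-n-1$ and apply $u_{j,\zeta}$. Let $G_j(\zeta)$ be the state at time $T-1$, and let $\Pi_j(\zeta)=\prod_{t=-n}^{T-1}\lambda(v(t))$. Both functions are holomorphic and bounded by $1$ in the strip. Continued to time $T$, the state and the product become $\lambda_0G_j(\zeta)+\beta_0$ and $\lambda_0\Pi_j(\zeta)$.

Now apply instead the input $u'(t)=u_{j+1,\zeta-1}(t-1)$. Its window at time $-n$ is zero, so the unit stays at $w_*$ for one step. The state and the product at time $T$ are therefore $G_{j+1}(\zeta-1)$ and $\lambda_0\Pi_{j+1}(\zeta-1)$.

The input $u'$ is obtained from $u_{j,\zeta}$ by setting the entry at $-n$ to zero and making the entry at $n+1$ nonzero. Applying the Schwarz lemma to each of these two entries gives

$$|G_{j+1}(\zeta-1)-\lambda_0G_j(\zeta)-\beta_0|\le\sigma(\zeta),\qquad|\lambda_0\Pi_{j+1}(\zeta-1)-\lambda_0\Pi_j(\zeta)|\le\sigma(\zeta), \tag{10}$$

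where $\sigma(\zeta)=2|g(-n-\zeta)|+2|g(n+1-\zeta)|$. Since $\cos(\pi\xi/2H)\ge1-|\xi|/H$, Equations 5 and 9 give $\sigma(\frac12+i\xi)\le4e^{-\eta(H-|\xi|)}$.

*Fourier analysis in the phase.* Put $\hat G_l=q^{-1}\sum_je^{-2\pi ijl/q}G_j$, and define $\hat\Pi_l$ likewise. Suppose that $p$ does not divide $l$, so that $2\pi l/q$ has order $q$. When Equation 10 is transformed, the constant $\beta_0$ drops out. Lemma 1 then applies to $\hat G_l$ with $\mu=e^{-2\pi il/q}\lambda_0$. Because $0\in\Omega$, it also applies to $\lambda_0\hat\Pi_l$ with $\mu=e^{-2\pi il/q}$. Hence

$$|\lambda_0\hat G_l(0)|\le11He^{-\eta H},\qquad|\lambda_0\hat\Pi_l(0)|\le11He^{-\eta H}.$$

The actual state at time $T$ is $\lambda_0G_j(0)+\beta_0+(w_s-w_*)\lambda_0\Pi_j(0)$, with $j=0$ for $x$ and $j=q/p$ for $y$. Furthermore

$$G_0-G_{q/p}=\sum_{p\nmid l}\bigl(1-e^{2\pi il/p}\bigr)\hat G_l,$$

and similarly for $\Pi$. The sum has at most $q-1$ terms, and $|w_s-w_*|\le2$. So the two states differ by at most $2(q-1)(1+2)\cdot11He^{-\eta H}$, which is Equation 6.

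For the last assertion, fix $\kappa$ with $e^{-\kappa}>\delta$. Take $H=(L+2\log L)/\eta$ and $n=\lceil(2H/\pi)\log(2\eta H/\kappa)\rceil$. Then Equation 5 holds, and for large $L$ the bound in Equation 6 is below $e^{-L}$. The depth is thus at most $n+k$, and the proof is complete.

### 5.2 Proof of Theorem 2

The upper bound in Equation 7 is Theorem 1 with $\Omega=\{0\}$, $q=2$, $\eta=\pi$ and $k=1$.

For the statement about readouts, use the same parameters with $n-1$ in place of $n$, $\kappa=1/2$, and $H=\pi(n-1)/(2\log n)$. The left side of Equation 5 is at least $n/4$, so the condition holds for large $n$. The outputs for $x$ and $y$ must differ by at least $e^{-1/2}-1/2>1/10$, while every state differs by at most $66He^{-\pi H}$. This gives the bound on the Lipschitz constant.

For the lower bound, take $\tau=z/2$ and $\alpha\tau=1-z$ with $0<z\le1/2$. Equation 1 gives

$$bx(t)=(1-z)\sum_{j\ge0}z^jP^x_j,\qquad P_j^x=\prod_{i=0}^{j-1}\bigl(1-x(t-i)/2\bigr)\in[2^{-j},1].$$

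Assume the hypothesis of Equation 4, and let $f(z)=\sum_j(P^x_j-P^y_j)z^j$. Then $|f|\le4$ for $|z|\le3/4$, and $|f|\le2e^{-L}$ on $[0,1/2]$. The two constants theorem in the slit disc gives $|f|\le4e^{-c_0L}$ on $|z|=1/2$, for an absolute $c_0>0$. By Cauchy's estimate, $|P^x_j-P^y_j|\le4\cdot2^je^{-c_0L}$. Finally,

$$\tfrac12P_j^x\bigl(x(t-j)-y(t-j)\bigr)=(P_j^x-P_j^y)\bigl(1-y(t-j)/2\bigr)-(P^x_{j+1}-P^y_{j+1}).$$

Hence $|x(t-j)-y(t-j)|\le24\cdot4^je^{-c_0L}$. For large $L$ this is at most $\delta$ whenever $j\le c_0L/2$.

### 5.3 Proof of Theorem 3

Throughout this section $L$ is large.

#### Upper bounds and linear units

The upper bound in (i) follows from Theorem 1, since $\Omega$ is closed.

For the upper bound in (ii), fix $\rho\in(\delta,1)$. Compare the two inputs with $u(k)=\pm\rho$ and $u(t)=0$ at all other positive times. Let $r=|\lambda_0|$. At each of the $k$ windows that contain the impulse, the Schwarz-Pick lemma gives $|\lambda-\lambda_0|\le2\rho(1-r)/(1-\rho)$. Equation 3 then gives $|\beta|\le C(1-r)$. Each of these steps therefore adds at most $C'(1-r)$ to the difference of the states. After $m$ further steps the difference is at most $C'k(1-r)r^m\le C'k/m$. Thus $D=O(ke^L)$.

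In (iii), the units with $\lambda=0$ already give depth at least $k$. For the upper bound choose $\omega_0\notin\Omega$, and let

$$c_j=\cos\bigl(\omega_0(j-m)\bigr)\binom{2m}{j}\Big/\binom{2m}{m},\qquad0\le j\le2m.$$

Compare the inputs with $u=\pm c_j$ at lag $k+j$ and $u=0$ at all other positive times. They differ by $1$ at lag $k+m$. The coefficients of an affine $\beta$ have absolute sum at most $1$. So the states of a linear unit differ by at most

$$2\Bigl|\sum_jc_j\lambda^j\Bigr|\le2(2m+1)\max_\pm\Bigl|\frac{1+e^{\pm i\omega_0}\lambda}{2}\Bigr|^{2m}.$$

Since $\pm\omega_0\notin\Omega$, this decays exponentially in $m$, uniformly over the permitted poles. It is below $e^{-L}$ for some $m=O(L)$.

#### Exceptional frequencies

It remains to prove the lower bounds in (i) and (ii). For $\omega\in\mathbb T$, let $S(\omega)$ be the set of positive integers $a$ such that $a\omega$ lies in the interior of $\Omega$. Let $Z$ be the set of $\omega$ for which some prime divides every element of $S(\omega)$.

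**Lemma 2** *$Z$ is a finite set of points of finite order. It is empty if $\Omega$ is adequate.*

**Proof of Lemma.** If $\omega$ has infinite order, then for each prime $p$ the points $(1+pj)\omega$, $j\geq0$, are dense. So $\omega\notin Z$.

Now let $\omega$ have order $m$, and let the prime $p$ divide every element of $S(\omega)$. Since $m\in S(\omega)$, $p$ divides $m$. The point $2\pi/m$ equals $a\omega$ for some $a$ coprime to $m$, so it is not interior to $\Omega$. This bounds $m$, and therefore $Z$ is finite.

Let $q$ be the largest power of $p$ dividing $m$. Every point of order $q$ equals $a\omega$ for some $a$ with $\gcd(a,m)=m/q$. Such an $a$ is not divisible by $p$. Hence no point of order $q$ is interior to $\Omega$, and $\Omega$ is deficient. This proves the lemma.

Choose a positive integer $Q$ such that $Q\omega=0$ for all $\omega\in Z$. In case (i) let $E=\{\omega:\operatorname{dist}(Q\omega,0)<1/80\}$. In case (ii) let $E$ be empty. In both cases $Z\subseteq E$.

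By compactness, the complement of $E$ can be partitioned into finitely many arcs $I$ with the following property. There is a finite set $S_I$ of positive integers, with greatest common divisor $1$, such that $a\bar I$ lies in the interior of $\Omega$ for all $a\in S_I$. Write $J^\epsilon$ for the closed $\epsilon$-neighborhood of a set $J$. Fix $0<\epsilon\le1/(80Q)$ so small that

$$(a\bar I)^{(a+2)\epsilon}\subseteq\Omega\qquad\text{for all }I\text{ and all }a\in S_I. \tag{11}$$

All of these choices depend only on $\Omega$.

Fix $s\in(0,1)$ and let $n=\lfloor e^{sL}\rfloor$. We call a quantity *negligible* if its modulus is at most $Ce^{-cL}$, where $C,c>0$ depend only on $\Omega$ and $s$.

#### Filters

We write $\hat f(\omega)=\sum_jf(j)e^{ij\omega}$. Let $N=\lfloor\epsilon L/8\rfloor$ and $R=\lceil3N/\epsilon\rceil$, so that $2R<k$.

For a finite union of arcs $J$, let $\hat h_J$ be the indicator of $J$ convolved $N$ times with the uniform probability density on $[-\epsilon/N,\epsilon/N]$. Then $0\le\hat h_J\le1$, and $\hat h_J$ vanishes outside $J^\epsilon$. It equals $1$ at every point whose $\epsilon$-neighborhood lies in $J$. The sequence $h_J$ is additive in $J$, and $h_{\mathbb T}$ is the unit impulse.

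The Fourier coefficients of the uniform density give $|h_J(j)|\le\min\{1,(R/(3|j|))^N\}$. It follows that

$$\sum_{|j|>R}|h_J(j)|\ \text{ is negligible},\qquad\sum_j|h_J(j)|\le L,\qquad\sum_j|j\,h_J(j)|\le L^2. \tag{12}$$

#### What the units reveal

Let $x$, $y$ and $t$ satisfy the hypothesis of Equation 4 for $B=B_k(\Omega)$. For $0\le j<t+k$ put $U(j)=2x(t-j)-1$ and $U'(j)=2y(t-j)-1$. Let both sequences vanish for all other $j\in\mathbb Z$. Define

$$d=(U-U')/2,\qquad A_\nu=U^\nu-U'^{\,\nu}\quad(\nu\ge0),$$

where powers are taken pointwise and $A_0=0$. Then $d(j)=x(t-j)-y(t-j)$ for $j\ge0$, and $d(j)=0$ for $j<0$.

**Lemma 3** *Let $\Phi$ be a polynomial in $k$ variables that is bounded by $1$ on the unit polydisc, and let*

$$f(j)=\Phi\bigl(U(j),\dots,U(j+k-1)\bigr)-\Phi\bigl(U'(j),\dots,U'(j+k-1)\bigr).$$

*If $J^\epsilon\subseteq\Omega$, then $(h_J*f)(j)$ is negligible for $-k\le j\le n$.*

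**Proof of Lemma.** We have $|f|\le2$, and $f(j)=0$ for $j\le-k$ and for $j\ge t$. For $-k<j<0$, the unit with $\lambda=0$ and $\beta(v_0,\dots,v_{k-1})=\Phi(0,\dots,0,v_0,\dots,v_{j+k-1})$ shows that $|f(j)|\le e^{-L}$.

Let $r=1-1/n$. For $\omega\in\Omega$, the unit with $\lambda=re^{i\omega}$ and $\beta=\Phi/n$ shows that

$$\Bigl|\sum_{j\ge0}f(j)r^je^{ij\omega}\Bigr|\le ne^{-L}.$$

Since $r^{-k}\le2$, the transform of $f_r(j)=r^jf(j)$ is negligible on $\Omega$. By Fourier inversion, $h_J*f_r$ is negligible everywhere.

If $j$ and $j-l$ are both at least $-k$, then $|r^{j-l}-r^j|\le C|l|/n$. So for $j\ge-k$, Equation 12 gives

$$|(h_J*f_r)(j)-r^j(h_J*f)(j)|\le2CL^2/n.$$

As $r^j\ge1/4$ for $j\le n$, the lemma follows.

**Lemma 4** *The difference $A_\nu(j)-(h_E*A_\nu)(j)$ is negligible for all $j\le n$, uniformly in $\nu$.*

**Proof of Lemma.** By additivity it suffices to show that $h_I*A_\nu$ is negligible on $j\le n$, for each arc $I$ of the partition and each $\nu\ge1$. Let

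$$V(j)=L^{-1}(h_I*U^\nu)(j+R),$$

and define $V'$ from $U'$ in the same way. These sequences are summable and bounded by $1$, and their transforms are supported in $I^\epsilon$.

Fix $a\in S_I$. The transform of $V^a-V'^{\,a}$ is supported in the $a$-fold sum of the arc $I^\epsilon$, which is $(a\bar I)^{a\epsilon}$. Put $J=(a\bar I)^{(a+1)\epsilon}$. Then

$$h_J*(V^a-V'^{\,a})=V^a-V'^{\,a}, \tag{13}$$

and $J^\epsilon\subseteq\Omega$ by Equation 11. Apply Lemma 3 to

$$\Phi(v_0,\dots,v_{k-1})=\Bigl(L^{-1}\sum_{|l|\le R}h_I(l)\,v_{R-l}^{\,\nu}\Bigr)^a.$$

By Equation 12, the corresponding $f$ differs negligibly from $V^a-V'^{\,a}$ on all of $\mathbb Z$. Equation 13 now shows that $V^a-V'^{\,a}$ is negligible for $-k\le j\le n$. It is also negligible for $j<-k$, where $f=0$.

Since $S_I$ has greatest common divisor $1$, there is an $m\ge1$, depending only on $I$, such that $m$ and $m+1$ are both sums of elements of $S_I$. Thus $V^m-V'^{\,m}$ and $V^{m+1}-V'^{\,m+1}$ are negligible on $j\le n$. So is

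$$V^m(V-V')=(V^{m+1}-V'^{\,m+1})-V'(V^m-V'^{\,m}),$$

and by symmetry so is $V'^{\,m}(V-V')$. Finally,

$$|V-V'|^{m+1}\le2^m\max(|V|,|V'|)^m\,|V-V'|.$$

Hence $V-V'$ is negligible on $j\le n$. No constant depends on $\nu$, and the lemma is proved.

In case (ii) the set $E$ is empty, so Lemma 4 says that $2d=A_1$ is negligible on $j\le n$. Thus $D\ge\lfloor e^{sL}\rfloor$ for large $L$. Since $s<1$ was arbitrary, (ii) is proved.

#### The deficient case

We show that all even powers of $d$ nearly have their spectrum in one small set. Take $s=1/2$, and let $n_1=\min(n,k^2)$. Let $\tilde A_\nu$ be the convolution of $h_E$ with the restriction of $A_\nu$ to $0\le j\le2n_1$. Since $n_1\ge R$, Lemma 4 and Equation 12 show that $\tilde A_\nu-A_\nu$ is negligible on $j\le n_1$. Parseval's identity gives $\|\tilde A_\nu\|_2^2\le4(2n_1+1)$.

For even $m\ge2$, the binomial theorem gives

$$d^m=-2^{-m-1}\sum_{\nu=0}^m(-1)^\nu\binom m\nu A_\nu A_{m-\nu}. \tag{14}$$

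Let $Y_m$ be the right side with $\tilde A$ in place of $A$. The absolute values of the coefficients sum to $1/2$. So there is a $c_1\in(0,1]$, independent of $m$, such that

$$|Y_m(j)-d(j)^m|\le e^{-c_1L}\quad(j\le n_1),\qquad\frac1{2\pi}\int_{\mathbb T}|\hat Y_m|\le4n_1+2. \tag{15}$$

The second bound holds because the transform of a product is the convolution of the transforms, whose normalized $L^1$ norms are at most their $L^2$ norms.

Equation 14 is only quadratic in the $A_\nu$, however large $m$ is. Hence $\hat Y_m$ is supported in $E^\epsilon+E^\epsilon$. On this set $|1-e^{iQ\omega}|\le1/20$.

Let $\ell=\lfloor c_1L/4\rfloor$ and

$$P(z)=\sum_{a=0}^{\ell-1}\binom{2\ell}{a}z^a(1-z)^{2\ell-a}.$$

The same sum taken over $0\le a\le2\ell$ equals $1$. Therefore $P(z)=1-\sum_{l\ge\ell}p_lz^l$ with $\sum|p_l|\le9^\ell$. On the support of $\hat Y_m$ we have $|P(e^{iQ\omega})|\le4^\ell20^{-\ell}=5^{-\ell}$. Fourier inversion gives

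$$\Bigl|Y_m(j)-\sum_{l\ge\ell}p_lY_m(j-Ql)\Bigr|\le(4n_1+2)5^{-\ell}.$$

Put $\Delta(j)=\max_{l\le j}|d(l)|$. Using Equation 15, we obtain for all $j\le n_1$ and all even $m\geq2$

$$\Delta(j)^m\le9^\ell\Delta(j-\ell)^m+(9^\ell+1)e^{-4\ell}+(4n_1+2)5^{-\ell}\le9^\ell\Delta(j-\ell)^m+\tfrac12e^{-\ell}. \tag{16}$$

Suppose that $\Delta(j-\ell)\le e^{-M}$ with $0<M\le\ell$. Choose an even $m$ in $[4\ell/M,6\ell/M]$. Since $9e^{-3}<1/2$, Equation 16 gives $\Delta(j)^m\le e^{-\ell}$, and so $\Delta(j)\le e^{-M/6}$. Starting from $\Delta(-1)=0$, induction yields

$$\Delta(l\ell-1)\le\exp(-6^{-l}\ell)\qquad\text{whenever }0\le l\ell\le n_1. \tag{17}$$

Take $l=\lfloor\log_6(\ell/\log(1/\delta))\rfloor$. Then $D\ge l\ell\ge cL\log L$, and the proof of Theorem 3 is complete.

### 5.4 Proof of Theorem 4

Fix $\theta\in(0,1/20)$ with $\theta/\pi$ irrational. We repeat the argument of Section 5.3 for the deficient band $\Omega=[-\theta,\theta]$, now with $n=\lfloor L/(20\theta)\rfloor$. This time the hypothesis of Equation 4 is assumed only for $B_k(\{0\})$. The units were used only in Lemma 3, so that is the only lemma we must prove again.

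The values $f(j)$ with $j<0$ are negligible, as before. For $\operatorname{Re}\zeta>0$ define

$$\mathcal F(\zeta)=\sum_{j\ge0}f(j)e^{-j\zeta},\qquad\mathcal H(\zeta)=\sum_{|l|\le R}h_J(l)e^{-(l+R)\zeta}.$$

By Equation 12, $|\mathcal H|\le L$. Also $|\mathcal H(i\omega)|\le Ce^{-c_2L}$ for $\omega\notin[-\theta,\theta]$ modulo $2\pi$, with some $c_2\in(0,1]$. Put $\gamma=c_2\theta$. Then $(h_J*f)(j)$ differs negligibly from

$$\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal H(\zeta)\mathcal F(\zeta)e^{(j+R)\zeta}\,d\omega,\qquad\zeta=\gamma+i\omega. \tag{18}$$

For $j\le n$ we have $j+R\le L/(10\theta)$, so the exponential has modulus at most $e^{c_2L/10}$.

On $\operatorname{Re}\zeta\ge\gamma/2$ we have $|\mathcal F|\le C$. For real $\zeta\ge\gamma/2$, the unit with $\lambda=e^{-\zeta}$ and $\beta=(1-\lambda)\Phi$ gives $|\mathcal F(\zeta)|\le Ce^{-L}$. This ray cuts the half plane into two quadrants. At $\gamma+i\omega$ with $|\omega|\le2\theta$, its harmonic measure is at least $(2/\pi)\arctan(c_2/4)\ge c_2/8$. At these points, therefore, $|\mathcal H\mathcal F|\le CLe^{-c_2L/8}$.

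If $2\theta<|\omega|\le\pi$, apply the two constants theorem to $\mathcal H$ in the right half plane. The boundary segment from $i(\omega-\gamma)$ to $i(\omega+\gamma)$ has harmonic measure $1/2$ at $\gamma+i\omega$. This gives $|\mathcal H\mathcal F|\le CLe^{-c_2L/2}$.

The integral in Equation 18 is thus negligible, and Lemma 3 holds. Lemma 4 and Equation 17 follow as before, with $n_1=n\ge R$. The number $l=\lfloor n/\ell\rfloor$ stays bounded as $L$ grows. Hence $D\ge n-\ell\ge L/(20\theta)-L-1$ for large $L$. Since $\theta$ can be arbitrarily small, the theorem follows.

### 5.5 Proof of Theorem 5

Let $w_*$ be the limit of the state under $u=0$. It is a fixed point of $F_0$. Fix $\kappa\in(0,1]$ with $e^{-\kappa}>\delta$, and put $\ell=\lceil L\rceil+2$ and $H=8K\ell$.

Define $u_{j,\zeta}$ and $G_j$ as in Section 5.1, with $q=2$, $k=1$, and an $n\ge H/2$ to be chosen. The derivation of Equation 10 gives

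$$\|G_{j+1}(\zeta-1)-F_0(G_j(\zeta))\|\le\sigma(\zeta).$$

For $|\zeta|\le H/2$, Equation 9 bounds the right side by

$$\sigma_0=4\exp\Bigl(-\frac\kappa2\cosh\frac{\pi(n-H/2)}{2H}\Bigr).$$

Let $f=G_0-G_1$, so that $\|f\|\le2$. The vector $f(\zeta)-f(\zeta-1)$ is within $2\sigma_0$ of the value of $G_0+F_0(G_0)-G_1-F_0(G_1)$ at $\zeta$. By Equation 8,

$$\|f(\zeta)\|\le K\|f(\zeta)-f(\zeta-1)\|+2K\sigma_0\qquad\text{for }|\zeta|\le H/2.$$

Let $M_l$ be the maximum of $\|f\|$ on $|\zeta|\le4Kl$. For $0\le l<\ell$ and $|\zeta|\le4Kl$, Cauchy's estimate on discs of radius $3K$ bounds $\|f'\|$ by $M_{l+1}/(3K)$ along the segment from $\zeta-1$ to $\zeta$. Hence $M_l\le M_{l+1}/3+2K\sigma_0$. Iterating gives

$$\|f(0)\|\le2\cdot3^{-\ell}+3K\sigma_0.$$

There is an $n\le CKL\log(KL)$ for which $3K\sigma_0\le e^{-L}/2$. For this $n$ we have $\|f(0)\|<e^{-L}$.

Finally, precede the pulses $u_{0,0}$ and $u_{1,0}$ by a long period with $u=0$. The state at the start of the pulse can be brought arbitrarily close to $w_*$. By continuity, the two states at the end of the pulse then differ by less than $e^{-L}$. The inputs differ by $e^{-\kappa}>\delta$ at lag $n$, so the depth is at most $n$. This completes the proof.
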